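\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cm}{\mathcal{C}_m}

\title{Efficiency Requires Adaptation:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lane (2022) states that an adaptive design driven by ancillary statistics improves any \emph{a priori} design, at second order and in Loewner order. This work gives a short proof, with an explicit limit, under weaker conditions on the errors. The proof rests on one approximation: the conditional information at a support point is a random walk up to an error with bounded moments. The printed theorem needs two corrections. For unequal allocation weights the last run of the design must be changed, and the equality clause omits a one-parameter case. Counterexamples show that the statement is false without either correction.
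\end{abstract}

\section{Introduction}

The Cram\'er--Rao lower bound (CRLB) inverts the expected information in an experiment. When an ancillary statistic is available, the information can instead be computed conditionally, inverted, and then averaged. Lane (2022) calls the result the relevant subset lower bound (RSLB). It exceeds the CRLB by a term of order $n^{-2}$, because the conditional information fluctuates.

An \emph{a priori} design, one fixed before any response is seen, cannot react to these fluctuations. The randomized relevant subset design (RRSD) of Lane (2022) reacts by sending observations to the support points that are short of information. The main theorem of that paper states that $n^2$ times the resulting reduction in the RSLB has a non-negative limit in every direction. It also states that the limit is zero only for a one-point design or for errors with no statistical curvature.

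\subsection{Ancillary Adaptive Designs}

Conditioning on the configuration of a location sample is due to Fisher (1934). The fluctuations of the observed information are measured by statistical curvature [Efron (1975); Efron and Hinkley (1978)], and sequential stopping rules can offset them [Grambsch (1983); Okamoto, Amari and Takeuchi (1991)]. Lane (2020, 2021) uses the observed information to allocate observations under a given optimality criterion.

The Loewner comparison is due to Lane (2022), whose argument is the only earlier one known to the present author. It uses approximate ancillaries, the $p^\dagger$-formula, conditional expansions of the maximum likelihood estimate (MLE), a run-by-run variance decomposition and a trace inequality.

\subsection{Summary of the Contributions}

The proof in Section \ref{sec:tech} needs none of these tools. Centering the errors at their sample median gives the random walk approximation. A pathwise inequality, used twice, bounds the imbalance left by the RRSD. A geometric series then gives the limit as a sum of squares. The expectation of the remainder is controlled explicitly. The function $q$ and the split of the information into an imbalance $u$ and a total $v$ are retained from Lane (2022).

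The theorem cannot be proved exactly as printed, because it is false [Section \ref{sec:ex}]. Its inequality is proved here for the unaltered RRSD when the weights are equal, and for arbitrary weights once the last $\lceil\sqrt n\rceil$ observations form a single run. For the unaltered RRSD with arbitrary weights the missing term is identified. The exact case of equality is also determined.

\section{Lower Bounds on Variance}

The responses are $y(t)=\eta[x(t),\theta]+\varepsilon(t)$, $t=1,\dots,n$, where $\eta$ is differentiable in $\theta\in\mathbb R^p$. The errors are independent with common density $f$. The \emph{a priori} design $\xi$ has support points $x_1,\dots,x_d$ and positive weights $w=(w_1,\dots,w_d)^T$. These are fixed, and $n\to\infty$ through values for which every $nw_i$ is an integer. Let
\[
\psi=-(\log f)',\qquad \dot\eta_i=\partial\eta(x_i,\theta)/\partial\theta,\qquad M=\sum_i w_i\dot\eta_i\dot\eta_i^T .
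\]

\begin{condition}\label{c1}
(1) $f>0$, $\psi$ is three times differentiable, and
$\Lambda(\varepsilon)=\max_{0\le j\le3}\sup_{|x|\le1}|\psi^{(j)}(\varepsilon+x)|$
has finite moments of all orders; (2) for some $m_0$, an equivariant estimate of location from $m_0$ observations has finite mean square error; and (3) $M$ is positive definite.
\end{condition}

Lane's conditions imply these. He requires $\psi,\dots,\psi'''$ to be bounded and the MLE to have finite mean square error. Define
\[
\mu=\E\psi^2=\E\psi',\qquad \beta=\E[\psi\psi']/\mu^2,\qquad q=\psi'/\mu-1-\beta\psi,\qquad \gamma^2=\E q^2 .
\]
Then $\E q=\E[q\psi]=0$, and $\gamma$ is Efron's curvature.

For a sample $\varepsilon_1,\dots,\varepsilon_m$, let $\Cm$ be the $\sigma$-field generated by the differences $\varepsilon_j-\varepsilon_1$. The information in the relevant subset, in units of $\mu$, is
\[
G(m)=\mu^{-1}\E\Big[\sum_{j\le m}\psi'(\varepsilon_j)\,\Big|\,\Cm\Big],\qquad G(0)=0 .
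\]
It is a symmetric function of the sample, so conditioning on the spacings of the order statistics gives the same quantity. Write $\|\cdot\|_k$ for the $L^k$ norm.

\begin{lemma}\label{l1}
Under Condition \ref{c1}, $G(m)=m+\sum_{j\le m}q(\varepsilon_j)+R(m)$, where $\sup_m\|R(m)\|_k<\infty$ for every $k$.
\end{lemma}

\begin{lemma}\label{l2}
Under Condition \ref{c1}, $\sup_{m\ge m_0}\E[G(m)^{-1}]<\infty$ and $\sup_{m\ge3m_0}\E[G(m)^{-2}]<\infty$.
\end{lemma}

Both lemmas are proved in Section \ref{sec:tech}. Approximations in probability related to Lemma \ref{l1} are given by Efron and Hinkley (1978) and Lane (2021, Proposition 2.1).

Let $G_i$ and $R_i$ refer to the successive errors at $x_i$. Let $N_i(t)$ count the observations at $x_i$ among the first $t$, and put $g_i(t)=G_i[N_i(t)]$. The RSLB is $\E[H^{-1}]$, where
\[
H=\mu\sum_i g_i(n)\,\dot\eta_i\dot\eta_i^T .
\]

\section{Relevant Subset Design}

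The imbalance after $t$ observations is the vector $u(t)=g(t)-w\sum_i g_i(t)$. A run of length $L$ starting after observation $t$ is called \emph{corrective} if its observations are allocated independently with probabilities $w-u(t)/L$. It is called \emph{neutral} if the probabilities are $w$.

\begin{algorithm}[RRSD; Lane (2022)]\label{a1}\leavevmode
\begin{enumerate}
\item In a first run of size $n_1$, place $n_1w_i$ observations on $x_i$.
\item When a run ends at $t<n$, compute $L=\max\{1,\lceil\max_i u_i(t)/w_i\rceil\}$.
\item If $t+L\le n$, perform a corrective run of length $L$ and return to step 2. Otherwise finish with a neutral run of length $n-t$.
\end{enumerate}
\end{algorithm}

The maximum with $1$ matters only when $u(t)=0$, where the original rule is undefined. Step 3 corrects an index in the original count of the remaining observations. The following variant differs only in how the experiment ends.

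\begin{algorithm}[Closed RRSD]\label{a2}
Let $\ell=\lceil\sqrt n\rceil$ and apply Algorithm \ref{a1} with total sample size $n-\ell$. Finish with one run of length $\ell$, which is corrective if $w-u(n-\ell)/\ell$ has no negative entry and neutral otherwise.
\end{algorithm}

\begin{condition}\label{c2}
$n_1\le n/3$, and every $n_1w_i$ is an integer no smaller than $m_0$. If $\psi'$ is unbounded, a case excluded by Lane, then $n_1w_i\ge3m_0$.
\end{condition}

Lane takes $n_1$ to be a pre-specified constant and does not say at which sample size his moment condition is imposed. Condition \ref{c2} imposes it on the first run. Some such convention is needed for the RSLB to exist, since $H$ can be singular if a support point may go unobserved.

Write $X_n\prec a_n$ if $\|X_n\|_k=O(n^\kappa a_n)$ for all $k\ge1$ and $\kappa>0$. This is a moment form of the notation of Erd\H os, Knowles and Yau (2013). For vectors, $|\cdot|$ is the sum of the absolute entries. Define
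\[
z=g(n)-nw,\qquad b_n=\E[N(n)]-nw .
\]

\begin{lemma}\label{l3}
Under Conditions \ref{c1} and \ref{c2}, both algorithms satisfy $\E z=b_n$, $|z|\prec n^{1/2}$ and $|u(n)|\prec n^{1/4}$. Further, $b_n=0$ for the RRSD with equal weights, and $b_n\to0$ for the closed RRSD with any weights.
\end{lemma}

The proof is in Section \ref{sec:tech}.

\section{Main Result}

Let $H_\xi$ and $\check H$ denote $H$ under $\xi$ and under the adaptive design, respectively. Put
\[
\Delta_n=n^2\big(\E[H_\xi^{-1}]-\E[\check H^{-1}]\big),\qquad
B_i=M^{-1/2}\dot\eta_i\dot\eta_i^TM^{-1/2},
\]
so that $\sum_i w_iB_i=I$, the $p\times p$ identity matrix.

\begin{theorem}\label{t1}
Under Conditions \ref{c1} and \ref{c2}, for either algorithm and any weights,
\begin{equation}\label{main}
\Delta_n=\mu^{-1}M^{-1/2}\Big\{\gamma^2\sum_i w_i(B_i-I)^2+\sum_i b_{ni}B_i\Big\}M^{-1/2}+o(1).
\end{equation}
For the RRSD with equal weights, and for the closed RRSD with any weights, the second sum tends to zero. In these cases, for every non-zero $c\in\mathbb R^p$,
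\begin{equation}\label{ineq}
\lim_{n\to\infty}c^T\Delta_nc\ge0,
\end{equation}
with equality if and only if either $\gamma=0$, or $p=1$ and $|\dot\eta_1|=\dots=|\dot\eta_d|$.
\end{theorem}

The proof is in Section \ref{sec:tech}. The last case of equality includes $d=1$. When $p\ge2$ and $\gamma>0$, every \emph{a priori} design is strictly improved in Loewner order, so efficiency does require adaptation.

\section{Examples}\label{sec:ex}

\subsection{Factorial Design}

Suppose $d=p$ and the weights are equal, as in a full factorial design with all interactions. Then $B_i^2=pB_i$, and the unaltered RRSD gives $\Delta_n\to\gamma^2(p-1)M^{-1}/\mu$.

\subsection{Regression Through the Origin}

Let $\eta(x,\theta)=\theta x$, with equal weights on $x=\pm1$ and Cauchy errors. Then $B_1=B_2=1$, so $\Delta_n\to0$ although $d=2$ and $\gamma>0$. This contradicts the printed equality clause. The original argument treats $\mathrm{diag}(w)-ww^T$ as positive definite, but that matrix annihilates $(1,\dots,1)^T$.

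\subsection{Two Treatments with Unequal Weights}

Lane's argument asserts that $\E[u(n)]=0$, that is, $b_n=0$, for all weights. However, the RRSD abandons the first correction that does not fit in the remaining sample, and long corrections are the most likely to be abandoned. A surplus on a point of small weight takes much longer to correct than a deficit, so it is more likely to survive. This resembles the inspection paradox of renewal theory, and it can outweigh the gain from adaptation.

\begin{proposition}\label{p1}
Let $d=p=2$, $\eta(x_i,\theta)=\theta_i$, $f(x)\propto\exp\{-(a^2+x^2)^{1/2}\}$ and $w=(\omega,1-\omega)^T$, where $1/\omega$ is an integer. Let $n_1$ be any fixed positive multiple of $1/\omega$. If $a>0$ and then $\omega$ are chosen small enough, the unaltered RRSD has $\liminf_n c^T\Delta_nc<0$ for $c=(0,1)^T$.
\end{proposition}

This model meets Lane's conditions: $\psi$ and its derivatives are bounded, and the errors have finite variance. The proof is in the supplemental materials and is not used for Theorem \ref{t1}.

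\section{Discussion}

Each term of \eqref{main} has a direct meaning. Under an \emph{a priori} design the information fluctuates independently at the $d$ support points, at a standardized cost of $\gamma^2\sum_iw_iB_i^2$. Adaptation leaves only the fluctuation of the total, at a cost of $\gamma^2I$. The gain is of the same order as the effect of moving one observation between support points. This is why an adaptive design that is to improve on $\xi$ in every direction must also control its expected allocation, as the closing run does.

\section{Technical Details}\label{sec:tech}

The letters $C$ and $C'$ denote positive constants that may change from line to line. Three standard facts are used.
\begin{enumerate}
\item[(i)] If a function and its derivative are integrable on $\mathbb R$, the derivative integrates to zero.
\item[(ii)] Martingale differences satisfy $\|\sum_{j\le m}\zeta_j\|_k\le C_k\sqrt m\max_j\|\zeta_j\|_k$ for $k\ge2$ [Burkholder (1973)].
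\item[(iii)] A binomial variable with $m$ trials deviates from its mean by $mx$ or more, in a given direction, with probability at most $e^{-2mx^2}$ [Hoeffding (1963)].
\end{enumerate}
Note also that a maximum of polynomially many variables, each moment of which is uniformly bounded, is $\prec1$. To see this, bound a high power of the maximum by the sum of the powers.

\subsection{Proof of Lemma \ref{l1}}

Given $\Cm$, the sample is determined by $\varepsilon_1$, whose conditional density is $\varphi(x)\propto\prod_jf(x+\varepsilon_j-\varepsilon_1)$. Let $S=\sum_j\psi(\varepsilon_j)$ and $Q=\sum_jq(\varepsilon_j)$. At $x=\varepsilon_1$,
\[
\varphi'/\varphi=-S,\qquad \varphi''/\varphi=S^2-\sum_j\psi'(\varepsilon_j).
\]
These variables are integrable, so (i) gives $\E[S\mid\Cm]=0$ and $\E[S^2\mid\Cm]=\mu G(m)$. The first identity implies
\begin{equation}\label{proj}
G(m)-m=\E[Q\mid\Cm].
\end{equation}
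It remains to approximate $Q$ by a function of the differences.

Let $\delta$ be the $\lceil m/2\rceil$th order statistic minus the median of $f$. Since $f$ is positive and continuous, (iii) gives $\Pr(|\delta|>x)\le2e^{-Cmx^2}$ for $0<x\le1$. Hence $\|\delta1_{\{|\delta|\le1\}}\|_k=O(m^{-1/2})$. Let $Q^*$ be $\sum_jq(\varepsilon_j-\delta)$, clipped to $[-m,m]$. It is $\Cm$-measurable. Clipping is a contraction and moves $Q$ by at most $Q^2/m$. Therefore, on $\{|\delta|\le1\}$, Taylor's theorem gives
\[
|Q^*-Q|\le|\delta|\,\Big|\sum_jq'(\varepsilon_j)\Big|+C\delta^2\sum_j\Lambda(\varepsilon_j)+Q^2/m .
\]
Applying (i) to $qf$ shows that $\E q'=\E[q\psi]=0$. By (ii) and the Cauchy--Schwarz inequality, all three terms are bounded in every $L^k$ on this event. Its complement has exponentially small probability, and there $|Q^*-Q|\le m+|Q|$. Thus $\sup_m\|Q-Q^*\|_k<\infty$. By \eqref{proj},
\[
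R(m)=\E[Q-Q^*\mid\Cm]-(Q-Q^*),
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{l2}}

Let $W$ be the error of an equivariant estimate with $\E W^2<\infty$. Since $W-\varepsilon_1$ is $\Cm$-measurable, (i) applied to $(x+W-\varepsilon_1)\varphi(x)$ gives $\E[WS\mid\Cm]=1$. By the Cauchy--Schwarz inequality,
\[
G(m)^{-1}\le\mu\,\E[W^2\mid\Cm].
\]
An estimate from the first $m_0$ observations proves the first claim. For the second, use the familiar median-of-blocks device. Let $W$ be the median of the errors $W_1,W_2,W_3$ from three disjoint blocks of size $m_0$. Then $W^4\le W_1^2W_2^2+W_1^2W_3^2+W_2^2W_3^2$, so $\E W^4<\infty$ by independence. Jensen's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{l3}}

Construct the experiment from $d$ independent error sequences, one for each support point, and an independent source of randomization. In time order the errors $\varepsilon(t)$ are again independent with density $f$. Let $\iota(t)$ index the support point of observation $t$. Let $\A_t$ be generated by the first $t$ allocations and the differences between those of the first $t$ responses that share a support point. The vector $P(t)$ of allocation probabilities is $\A_{t-1}$-measurable.

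The joint density of the errors and allocations is $\prod_{j\le t}f[\varepsilon(j)]\prod_{j\le t}P_{\iota(j)}(j)$. The second product is $\A_t$-measurable and cancels on conditioning, as in Lane (2020, Theorem 5.1). Hence
\[
g_i(t)=\mu^{-1}\E\Big[\sum_{j\le t}1_{\{\iota(j)=i\}}\psi'[\varepsilon(j)]\,\Big|\,\A_t\Big].
\]
By the tower property, $V(t)=g(t)-\sum_{j\le t}P(j)$ is an $\A_t$-martingale. In particular $\E[g(n)]=\E[N(n)]$, so $\E z=\E[u(n)]=b_n$.

For a sequence $h$, write $[h]_m=\max_{0\le s<t\le m}|h(t)-h(s)|/\sqrt{t-s}$. Put $D_0(t)=N(t)-\sum_{j\le t}P(j)$ and $D_i(m)=G_i(m)-m$ for $i\ge1$. By (ii) and Lemma \ref{l1}, $[D_i]_n\prec1$ for $i=0,\dots,d$. Since $V(t)-D_0(t)$ has entries $D_i[N_i(t)]$,
\[
|V(t)-V(s)|\le K\sqrt{t-s},\qquad K=[D_0]_n+\sum_{i=1}^d[D_i]_{N_i(n)}\prec1 .
\]
Applying the map $h\mapsto h-w\sum_ih_i$, of norm at most $2$, gives
\begin{equation}\label{path}
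\Big|u(t)-u(s)-\sum_{s<j\le t}\{P(j)-w\}\Big|\le2K\sqrt{t-s}.
\end{equation}

Consider Algorithm \ref{a1} with total sample size $n'\in\{n,n-\ell\}$. For large $n$, $n_1\le n'/2$. Let $t$ be the end of a run, and let $s<t$ be the start of the latest run that is not neutral, with $s=0$ for the first run. By construction the sum in \eqref{path} equals $-u(s)$, so
\begin{equation}\label{reset}
|u(t)|\le2K\sqrt{t-s}.
\end{equation}
First, \eqref{reset} gives $|u(t)|\le2K\sqrt n$. Every run after the first therefore has length at most
\[
\bar L=1+2K\sqrt n/\min_iw_i\prec n^{1/2}.
\]
Second, take $t=n'$. If $s>0$, then $n'-s$ covers at most two such runs. If $s=0$, then $n'\le2(n'-n_1)\le2\bar L$. In both cases \eqref{reset} gives
\[
|u(n')|\le2K(2\bar L)^{1/2}\prec n^{1/4}.
\]
By \eqref{path}, a closing run increases $|u|$ by at most $2K\sqrt\ell$. Thus $|u(n)|\prec n^{1/4}$ for both algorithms. With $v=\sum_ig_i(n)-n=\sum_iV_i(n)$, the same bounds give
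\begin{equation}\label{z}
z=u(n)+vw,\qquad |z|\le5K\sqrt n\prec n^{1/2}.
\end{equation}

If the weights are equal, the law of $N(n)$ is invariant under permutations of its entries, so $b_n=0$. For the closed RRSD, the martingale property gives
\[
b_n=\E\big[u(n-\ell)1_{\{\text{the closing run is neutral}\}}\big].
\]
This event requires $|u(n-\ell)|>\ell\min_iw_i$. Hence $|b_n|\le C\ell^{-2}\E|u(n-\ell)|^3\to0$. \qed

\subsection{Proof of Theorem \ref{t1}}

The first step applies to $\xi$ as well as to the adaptive designs, since $|z|\prec n^{1/2}$ under $\xi$ by Lemma \ref{l1} and (ii). Let $Z=\sum_iz_iB_i$. Then $H=\mu M^{1/2}(nI+Z)M^{1/2}$ and
\[
(nI+Z)^{-1}=\frac1n\sum_{j=0}^5(-Z/n)^j+(Z/n)^6(nI+Z)^{-1}.
\]
The terms $j=3,4,5$ are $\prec n^{-5/2}$. Since $nI+Z=\sum_ig_i(n)B_i\ge\min_ig_i(n)\,I$, the remainder has norm at most $C\sum_i|z/n|^6/g_i(n)$. Fix $i$. By the Cauchy--Schwarz inequality and Lemma \ref{l2},
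\[
\E\Big[\frac{|z/n|^6}{g_i(n)}1_{\{N_i(n)\ge3m_0\}}\Big]
\le\big(\E|z/n|^{12}\big)^{1/2}\Big(\sum_{m=3m_0}^n\E[G(m)^{-2}]\Big)^{1/2}=O(n^{-5/2+\kappa}).
\]

For large $n$, the event $\{N_i(n)<3m_0\}$ is possible only for an adaptive design with $\psi'$ bounded. In that case $|G(m)|\le Cm$, so $|z/n|$, $g_i(n)$ and $[D_i]_{N_i(n)}$ are bounded on the event. By \eqref{z}, the event then forces
\[
[D_0]_n+\sum_{j\ne0,i}[D_j]_n\ge C'\sqrt n .
\]
Condition on the whole error sequence at $x_i$. Then $D_0$ is still a martingale with bounded increments, and the other $D_j$ in the display keep their laws. By Markov's inequality, the conditional probability of the event is at most $Cn^{-3}$. Its contribution is therefore at most $Cn^{-3}\sum_{m_0\le m<3m_0}\E[G(m)^{-1}]=O(n^{-3})$. Consequently,
\begin{equation}\label{exp}
n^2\big\{\E[(nI+Z)^{-1}]-I/n\big\}=-\E Z+\E[Z^2]/n+o(1).
\end{equation}

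Under $\xi$, the $z_i$ are independent with mean zero, and $\E[z_i^2]/n\to w_i\gamma^2$ by Lemma \ref{l1}. The right side of \eqref{exp} tends to $\gamma^2\sum_iw_iB_i^2$.

Under either adaptive design, \eqref{z} gives $Z=vI+\sum_iu_i(n)B_i$, and the last sum is $\prec n^{1/4}$. Moreover,
\[
v=\sum_{t\le n}q[\varepsilon(t)]+\sum_iR_i[N_i(n)],\qquad \max_{m\le n}|R_i(m)|\prec1,
\]
so $\E[v^2]/n\to\gamma^2$. The right side of \eqref{exp} is $-\sum_ib_{ni}B_i+\gamma^2I+o(1)$. Subtracting, and using $\sum_iw_iB_i^2-I=\sum_iw_i(B_i-I)^2$, proves \eqref{main}.

Lemma \ref{l3} gives $b_n\to0$ in the stated cases. With $\tilde c=M^{-1/2}c$, the limit in \eqref{ineq} is then
\[
\frac{\gamma^2}{\mu}\sum_iw_i(B_i\tilde c-\tilde c)^T(B_i\tilde c-\tilde c)\ge0 .
\]
If $\gamma>0$, this vanishes exactly when $B_i\tilde c=\tilde c$ for all $i$. Each $B_i$ is symmetric of rank at most one, so each must then be the orthogonal projection onto the span of $\tilde c$. Since $\sum_iw_iB_i=I$, this happens exactly when $p=1$ and every $B_i=1$, that is, when $p=1$ and the $|\dot\eta_i|$ are all equal. \qed

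\bigskip
\begin{center}\textbf{Supplemental Materials}\end{center}

\section{Proof of Proposition \ref{p1}}

Here $m_0=1$, $|\psi|\le1$ and $\psi'(x)=a^2(a^2+x^2)^{-3/2}$. Symmetry gives $\beta=0$, so $1+q=\psi'/\mu\ge0$. Since $\mu\le1$ and $\E[\psi'^2]\to\infty$ as $a\to0$, $a$ can be fixed so that $\gamma^2\ge12$. By \eqref{main},
\[
c^T\Delta_nc=\frac{\omega\gamma^2-b_{n1}}{\mu(1-\omega)^2}+o(1).
\]
It is enough to show that $\limsup_nb_{n1}\ge1-C\sqrt\omega$, with $C$ depending only on $f$. Below, $\lesssim$ and $\gtrsim$ denote inequalities up to an additive error $C\sqrt\omega+o(1)$, as $n\to\infty$ with $\omega\le1/2$ fixed.

\emph{Step 1: averaging over the sample size.}
Run Algorithm \ref{a1} with no limit on the sample size. Let the $r$th corrective run start at $T_r$ and have length $L_r$, and put $U_r=u_1(T_r)$. The experiment of size $n$ agrees with this one up to $\tau_n=\max\{T_r:T_r\le n\}$ and is neutral afterwards. Since $L_r$ is known at $T_r$, $\tau_n$ is a stopping time. Optional stopping of $V$ gives
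\[
b_{n1}=\E[u_1(\tau_n)].
\]
For a sequence $h=(h_r)$ define
\[
\langle h\rangle=\frac1{n\omega}\E\sum_{r:\,T_{r+1}\le n}h_r,\qquad \|h\|=\langle h^2\rangle^{1/2}.
\]
Whether $r$ enters the sum is known at $T_r$. Since $n_1$ is fixed, \eqref{reset} gives $\max_{T_r\le n}|U_r|\prec n^{1/4}$, and hence $\max_{T_r\le n}L_r\prec n^{1/4}$. The first run and the run in progress at $n$ therefore contribute $o(1)$ to the averages below.

Let $\lambda_r=\omega L_r-U_r\ge0$, the conditional mean of the number of observations at $x_1$ in run $r$. Then $\langle\omega L\rangle\to1$. Also $\langle\lambda\rangle\to1$, because $\E[N_1(n)]=n\omega+o(n)$. It follows that $\langle|U|\rangle\le2+o(1)$.

Let $\nu_r$ count the multiples of $1/\omega$ in $[T_r,T_{r+1})$. If $U_r>0$, then $U_r\le\omega L_r<U_r+\omega$, so $\nu_r\ge U_r-1$. If $U_r\le0$, then $L_r\le2|U_r|+1$, so $\nu_r\le1+2\omega|U_r|$. In both cases
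\begin{equation}\label{runs}
U_r\nu_r\ge(U_r^+)^2-|U_r|-2\omega U_r^2,\qquad \lambda_r\le(1+2\omega)|U_r|+\omega .
\end{equation}
Summing over the multiples $n'$ of $1/\omega$ in $[n_1,n]$ gives
\begin{equation}\label{avg}
\frac1{n\omega}\sum_{n'}b_{n'1}=\langle U\nu\rangle+o(1)\ge\|U^+\|^2-2-2\omega\|U\|^2+o(1).
\end{equation}

\emph{Step 2: the increments of $R$ are negligible.}
For a single sample, $D(m)=G(m)-m$ is a martingale by \eqref{proj}, and
\[
\E[D(m)Q]=\E[D(m)^2]=m\gamma^2-\E[R(m)^2].
\]
The variable $D(m)$ is symmetric in the sample, and $D(m-1)$ is independent of $\varepsilon_m$. Hence $\E[\{D(m)-D(m-1)\}q(\varepsilon_m)]=\gamma^2-\E[R(m)^2]/m$. Expanding the square of $R(m)-R(m-1)=D(m)-D(m-1)-q(\varepsilon_m)$ and summing gives
\[
\sum_{m\le n}\E[\{R(m)-R(m-1)\}^2]\le2\sum_{m\le n}\E[R(m)^2]/m=O(\log n).
\]
Thus $\Sigma=\sum_{i=1}^2\sum_{m\le n}\{R_i(m)-R_i(m-1)\}^2$ has $\E\Sigma=O(\log n)$, and $\Sigma\prec n$ by Lemma \ref{l1}. Let $e_r$ be the increment of $(1-\omega)R_1[N_1(t)]-\omega R_2[N_2(t)]$ over run $r$, and let $L_*=\max_{T_r\le n}L_r$. Two applications of the Cauchy--Schwarz inequality give
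\[
n\omega\|e\|^2\le\E[L_*\Sigma]\le(\E[L_*^2\Sigma]\,\E\Sigma)^{1/2}=o(n).
\]

\emph{Step 3: the positive imbalances are large.}
Let $X_r\ge0$ be the sum of $1+q[\varepsilon(t)]$ over the observations at $x_1$ in run $r$. Let $Y_r$ be the sum of $q[\varepsilon(t)]$ over the whole run. By Lemma \ref{l1} and the definition of $u$,
\[
U_{r+1}=X_r-\lambda_r-\omega Y_r+e_r .
\]
Given all data up to $T_r$, the variable $X_r$ is a sum of $L_r$ independent terms. It has mean $\lambda_r$ and variance $\lambda_r(1+\gamma^2-\lambda_r/L_r)$. Hence $\sigma=\|X-\lambda\|$ satisfies
\[
\gamma^2-o(1)\le\sigma^2\le\gamma^2+1+o(1).
\]
Similarly $\|\omega Y\|^2=\omega^2\gamma^2\langle L\rangle\le\omega\gamma^2$. Together with Step 2, this gives
\[
\|U\|\lesssim\sigma,\qquad \|U^+\|\gtrsim\|(X-\lambda)^+\| .
\]
There are at most $n$ runs, so the constant sequence $\omega$ has norm at most $\sqrt\omega$. By \eqref{runs}, $\|\lambda\|\lesssim\sigma$, and therefore $\|X\|\lesssim2\sigma$. Since $X\ge0$,
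\[
\sigma^2=\langle(X-\lambda)X\rangle\le\|(X-\lambda)^+\|\,\|X\| .
\]
It follows that $\|U^+\|\gtrsim\sigma/2$. The average in \eqref{avg} is therefore $\gtrsim\gamma^2/4-2\ge1$, as required. \qed

\end{document}
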